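# There Is No Algorithm for Determining Exact Distributional Equivalence of Discrete DAGs in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

Call a probability measure **Markov** for a directed acyclic graph (DAG) if it can be generated by drawing each vertex in turn from a distribution that depends only on its parents (see Lauritzen et al. 1990). When every vertex is measured, two DAGs represent the same distributions exactly when they entail the same conditional independence relations, and this is easily checked (Verma and Pearl 1990, Frydenberg 1990). Latent variables and selection bias separate these two senses of equivalence. Spirtes and Richardson (1996) characterized the conditional independence sense, which can still be tested in polynomial time (see also Ali et al. 2009, Hu and Evans 2020). We show that no algorithm tests the other sense, that of representing exactly the same distributions, including those with zeros, for every choice of finite state spaces for the observed variables. No restriction is placed on the latent variables. The result holds even when one of the two graphs is the complete DAG, so it is undecidable whether a causal structure rules out any observed distribution at all.

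Let G(**O**,**S**,**L**) be a DAG whose vertices are divided into observed variables **O**, selection variables **S** and latent variables **L**. Give each observed variable a finite nonempty state space. A **point** is an assignment of states to **O**, and x_T is the restriction of a point x to a set T. Selection variables are binary, and latent variables may have any state spaces. Say that G **represents** a distribution P on the points if some measure Markov for G gives positive probability to the event that every selection variable equals 1, and P is the distribution of **O** given that event. As in Evans and Didelez (2015), an observed variable has the same state space before and after selection.

Two DAGs with the same observed variables are **distributionally equivalent** if they represent the same distributions for every choice of finite state spaces for **O**. A DAG is **saturated** if it represents every distribution for every such choice. Thus G is saturated exactly when it is distributionally equivalent to a complete DAG on **O**.

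Much is known about the sets being compared. Without selection, Evans (2016) reduced the latent structure to a hypergraph, and Evans (2018) found all the equality constraints. Evans (2023) showed that such a model is that of an ordinary DAG exactly when it has no inequality constraints, and lists the general equivalence problem as open. Ansanelli et al. (2025) classify the structures with three observed variables and partly classify those with four. Constraints produced by selection are studied by Evans and Didelez (2015) and Armen and Evans (2018). The closest work is Carey et al. (2025), which allows both latent and selection variables. It gives a complete graphical criterion for equivalence under interventions, and sufficient rules for equivalence under passive observation. Li (2023) and Kühne and Yashfe (2022) proved that implication among arbitrary conditional independence statements is undecidable. Their results do not apply directly here, since a DAG cannot impose an arbitrary list of such statements. The DAGs we construct impose none.

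**Theorem 1:** No algorithm decides whether a DAG G(**O**,**S**,**L**) is saturated. Hence no algorithm decides distributional equivalence. This remains true for DAGs in which latent variables have no parents, selection variables have only observed parents and no children, and every strictly positive distribution on finite state spaces is represented.

## Key Systems and Their Graphs

A **key system** Σ consists of a finite set V of variables, a distinguished variable W in V, a family of subsets of V called **keys**, and a family of **tests**. A test is a pair of disjoint subsets of V, written C ⇒ R. We require that:

(i) for each key K, K ⇒ V∖K is a test;

(ii) the left side of each test is contained in a key;

(iii) W belongs to some key, but not to every key.

A **solution** of Σ is a choice of finite nonempty state spaces for V, with at least two states for W, together with a set Γ of assignments to V that has two properties. First, every assignment to a key extends to a member of Γ. Second, for every test C ⇒ R, any two members of Γ that agree on C agree on R. It is undecidable whether a key system has a solution (Lemma 1).

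We now form a DAG G_Σ. Let N = 3⁴⁰, a constant we have not tried to minimize. Take disjoint copies V¹, …, Vᴺ of V, and write Wⁱ, Kⁱ, Cⁱ, Rⁱ for the copies of W, K, C, R in Vⁱ. A **compound test** τ is a nonempty set of indices in {1, …, N} together with one test for each of them. Let C_τ be the union of the left sides of these tests, each taken in its own copy. Let R_τ be the corresponding union of the right sides.

The observed variables of G_Σ are the members of V¹, …, Vᴺ, three variables A, B and B′, a variable E_i for each index i, and a variable D_τ for each compound test τ. There is an edge from each member of R_τ to D_τ. There are no other edges between observed variables.

Each latent variable has no parents, and is a parent of every observed variable outside its **blind set**:

| Latent variable | Blind set |
|---|---|
| L_A | {A} |
| L_B | {B} |
| L_B′ | {B′} |
| L_i, for each index i | {Wⁱ, E_i} |
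| L_τ, for each compound test τ | C_τ ∪ {D_τ} |

There are two kinds of **selection sets**. A set of the first kind consists of one key from each of the N copies, chosen in any way, together with either A or a single D_τ. The sets of the second kind are the pairs {A, E_i}. For each selection set, G_Σ has one childless selection variable with exactly those parents.

**Theorem 2:** Let Σ be a key system.

(a) G_Σ represents every strictly positive distribution on finite state spaces.

(b) If Σ has no solution, G_Σ is saturated.

(c) If Σ has a solution, there are finite state spaces and a nonempty set Ω of points such that G_Σ represents no distribution with support Ω.

The idea is as follows. No latent variable reaches all the observed variables, so it is difficult for them to agree on a random bit. Selection removes the difficulty if some assignment to a selection set is absent from the target distribution, because every disagreement can be sent to that assignment and discarded. The edges into D_τ also help, if R_τ can vary while C_τ stays fixed, because D_τ then receives news of the latent variable it cannot see. A solution of Σ closes both routes. The main work is to show that when Σ has no solution, one route can always be used to reproduce the target exactly, however rare and scattered the failures of the tests may be.

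**Corollary 1:** No computable function of two DAGs bounds the number of states per observed variable needed to distinguish them when they are not distributionally equivalent. No system of rules with mechanically checkable derivations is both sound and complete for distributional equivalence.

**Corollary 2:** Each of the following properties of G(**O**,**S**,**L**) is undecidable:

(a) G is distributionally equivalent to some DAG without selection variables, latent variables being allowed;

(b) on all finite state spaces, the set of distributions G represents is closed;

(c) on all finite state spaces, every finite sample has a maximum likelihood estimate in that set;

(d) on all finite state spaces, every nonempty set of points is the support of a distribution G represents.

By Theorem 2(a), every G_Σ is conditional independence equivalent to the complete DAG, and the two can differ only on distributions with zeros. Our results therefore do not settle equivalence for strictly positive distributions alone, or equivalence up to closure. Nor do they settle the case without selection variables. The proof also uses two features of the definition: selection probabilities may be zero, and observed variables have no states beyond those declared. For any single choice of state spaces, equivalence is decidable (Lemma 10).

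## Appendix

We use the following theorem of Slobodskoi (1981): no algorithm decides, given a finite group presentation and a word, whether some homomorphism to a finite group sends the word to an element other than the identity. The encoding in Lemma 1 adapts the Dowling geometry construction of Kühne and Yashfe (2022). We give a proof because we need the particular form (i)–(iii).

**Lemma 1:** No algorithm decides whether a key system has a solution.

Proof. Take a presentation and a word. By adding generators for the identity, for inverses and for subwords, we may suppose that the word is a generator u and that every relation has the form hg = k for generators g, h, k. We may also suppose that there is a generator e with relations eg = g and ge = g for every generator g.

The variables are X₁, X₂, X₃, W, W′, and a variable g_ij for each generator g and each ij in {12, 23, 13}. The keys are:

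- {X₁, X₂, X₃};
- for each g_ij, the two sets obtained from {X₁, X₂, X₃} by putting g_ij in place of X_i or of X_j;
- {X₁, g₁₂, h₂₃}, for all generators g and h;
- {e₁₂, W, W′, X₃}.

Besides those required by (i), the tests are {X_i, X_j} ⇒ {g_ij} for each g_ij, {g₁₂, h₂₃} ⇒ {k₁₃} for each relation hg = k, and {u₁₂} ⇒ {W}. Conditions (ii) and (iii) hold.

Suppose some homomorphism to a finite group H sends u to a nonidentity element. Let H act by left multiplication on the vector space U = F₂[H]. Since u does not act as the identity, there is a linear functional θ such that λ = θ∘(1 − u) is nonzero. Choose a linear map δ such that (λ, δ) is an isomorphism from U to F₂ × F₂^(|H|−1). Let (X₁, X₂, X₃) range over U³, and put

g_ij = X_j − gX_i,  W = θ(u₁₂),  W′ = δ(X₁).

The values of each key are a bijective function of (X₁, X₂, X₃). For the last key this follows from W = θ(e₁₂) + λ(X₁). If hg = k, then k₁₃ = h₂₃ + h·g₁₂. So all the tests hold, and we have a solution.

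Conversely, let Γ be a solution, and fix p in Γ. On Γ, g_ij is a function of (X_i, X_j). Consider the pairs of values of (X_i, X_j) at which this function takes the value that g_ij has in p. By the two keys of the second kind for g_ij, these pairs form the graph of a bijection f(g, ij) from the states of X_i to the states of X_j.

Let hg = k be a relation and s a state of X₁. Take the member of Γ with X₁ = s, X₂ = f(g,12)(s) and X₃ = f(h,23)(X₂). It agrees with p on g₁₂ and h₂₃, and hence on k₁₃. Therefore

f(k,13) = f(h,23) ∘ f(g,12).

Identify the state spaces of X₁, X₂, X₃ so that f(e,12) and f(e,23) are the identity. The relations eg = g and ge = g give f(g,12) = f(g,13) = f(g,23). So g ↦ f(g,12) defines a homomorphism to a finite symmetric group.

If this homomorphism sent u to the identity, then f(u,12) = f(e,12). Every member of Γ agreeing with p on e₁₂ would then agree with p on u₁₂, and hence on W. This is impossible, because e₁₂ and W lie in a common key and W has at least two states. So the system has a solution exactly when u is nontrivial in some finite image. ∴

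From now on fix Σ. An **unselected distribution** is the margin on **O**, before conditioning, of a measure Markov for G_Σ. A set Ω of points is **full** if, for every selection set T, every assignment to T is the restriction of a point of Ω.

**Lemma 2:** G_Σ represents P if and only if P(x) is proportional to Q(x)∏_T w_T(x_T) for some unselected distribution Q and nonnegative functions w_T, one for each selection set T.

Proof. Given **O** = x, the selection variables are independent, and the one with parents T equals 1 with a probability w_T(x_T). Any nonnegative function on a finite set can be rescaled to serve as this probability. ∴

The next lemma is a variant of the familiar fact that perfect agreement requires a common ancestor (Fritz 2012, Steudel and Ay 2015).

**Lemma 3:** If Σ has a solution, there are finite state spaces and a nonempty set Ω of points such that G_Σ represents no distribution with support Ω.

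Proof. Give each copy the state spaces of a solution Γ, and make the other observed variables binary. Let φ map the states of W onto {0,1}. Form a point by choosing any member of Γ in each copy, choosing a bit β, and setting

A = B = B′ = β,  D_τ = β for all τ,  E_i = β + φ(Wⁱ) mod 2 for all i.

Let Ω be the set of these points. It is full, because the N members of Γ and the bit β are chosen freely, and W takes all its states on Γ.

Suppose G_Σ represents a distribution with support Ω, and take Q and the w_T from Lemma 2. Since Ω is full, every w_T is positive everywhere. So Q also has support Ω.

Write each observed variable as a function of its parents and a private noise term. The resulting point is then a function of finitely many independent inputs, namely the latent variables and the noise terms. Suppose two settings of the inputs differ in just one input, and both produce points of Ω. We claim that these points have the same β.

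- If the input is L_A, L_B or L_B′, then A, B or B′ respectively is unchanged.
- If it is a noise term, at least one of A and B is unchanged, since neither has observed parents.
- If it is L_i, then Wⁱ and E_i are unchanged, and they determine β.
- If it is L_τ, then C_τ is unchanged, since its members have no observed parents. Both points satisfy the tests, so R_τ is unchanged. Thus no parent of D_τ has changed, and D_τ is unchanged.

Now draw two independent settings of the inputs, and pass from the first to the second by replacing one input at a time. Each intermediate setting has the original distribution, so it almost surely produces a point of Ω. Hence two independent draws from Q almost surely have the same β. But Q gives positive probability to both values of β, which is a contradiction. ∴

In Lemmas 4 through 9 the finite state spaces are arbitrary, and may differ from copy to copy. P is a distribution on them, and Ω is its support. Lemma 4 is rejection sampling, as in the detection loophole of Pearle (1970).

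**Lemma 4:** If Ω is not full, G_Σ represents P.

Proof. Choose a selection set T and a point x* such that no point of Ω agrees with x* on T. Let L_B be a point drawn from P, and let L_B′ be a point drawn uniformly. Let B take its coordinate in L_B′, and let B′ take its coordinate in L_B. Every other observed variable is a child of both. It takes its coordinate in L_B if L_B = L_B′, and its coordinate in x* otherwise.

Let w_T be 0 at the restriction of x* and 1 elsewhere, and let the other weights be 1. Neither B nor B′ is in T, so selection occurs exactly when L_B = L_B′. Given that event, the observed point is L_B and has distribution P. ∴

**Lemma 5:** If Ω is full and some Wⁱ has only one state, G_Σ represents P.

Proof. By fullness, P(a,e) > 0 for every pair of states of A and E_i. Let L_i be a uniform state a of A. Let L_A consist of a uniform state e of E_i and an independent table which, for each pair (a′,e′), holds a point drawn from P( · | a′,e′).

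Set A = a and E_i = e. The variable Wⁱ is constant. Every other observed variable is a child of both L_i and L_A, and takes its coordinate in the table entry for (a,e). The resulting unselected distribution is proportional to P(x)/P(a,e), where (a,e) is the restriction of x. Apply Lemma 2 with weight P(a,e) on {A, E_i}. ∴

A **signal** in Ω consists of four compound tests τ₁, …, τ₄ on pairwise disjoint sets of indices, and five points z₁, …, z₅ of Ω, subject to two conditions. Writing C_j, R_j and D_j for C_τ, R_τ and D_τ with τ = τ_j, these are:

- the five points agree on A and on each C_j;
- any two of the five points differ on each R_j.

To find a signal we must make tests fail in many copies at the same five points, although Ω need not be a product over the copies. The next two lemmas do this. They are similar in spirit to the combinatorial gap theorem of Barto and Kozik (2022), and the minimal set step in Lemma 6 is the one familiar from proofs of Arrow's theorem.

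A **query** on a set I of indices specifies, for each i in I, a key K and an assignment to Kⁱ. A point **matches** the query if it extends all these assignments. A set Z of points is **(k,J)-rich** if every query on at most k indices from J is matched by a point of Z. The empty query is allowed, so a rich set is nonempty.

Say that Z is **(k,J)-thin** if there is no set F of at most 2k indices for which Z is (k, J∖F)-rich. The empty set is thin, and subsets of thin sets are thin. We will use the following fact.

(∗) A union of at most three (k,J)-thin sets is not (3k,J)-rich.

To see this, choose for each set in turn a query on at most k indices of J that none of its points matches, avoiding the at most 2k indices already used. No point of the union matches the combined query.

**Lemma 6:** Suppose Σ has no solution, Z is (3k+1, J)-rich, i is in J, and Wⁱ has at least two states. Then there are a test C ⇒ R, an assignment c to Cⁱ, and a set Y of assignments to Rⁱ, such that neither Z[c,Y] nor Z[c,Yᶜ] is (k, J∖{i})-thin. Here Z[c,Y] is the set of points of Z that equal c on Cⁱ and lie in Y on Rⁱ, and Yᶜ is the complement of Y.

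Proof. Suppose not, and let "thin" mean (k, J∖{i})-thin. Take a key K and an assignment c to Kⁱ, and consider the test K ⇒ V∖K. The points of Z extending c form a (3k, J∖{i})-rich set, which is therefore not thin.

Choose Y minimal such that Z[c,Y] is not thin. Then Y is nonempty, and Z[c,Yᶜ] is thin by our supposition. If Y had more than one member, we could divide it into two proper subsets, each giving a thin set by minimality. Three thin sets would then cover the points of Z extending c, contrary to (∗). So Y has one member. Thus c extends to an assignment σ(K,c) to Vⁱ such that the points of Z extending σ(K,c) do not form a thin set.

Let Γ be the set of all the σ(K,c). Every assignment to a key extends to a member of Γ, and Wⁱ has at least two states. Since Σ has no solution, there are a test C ⇒ R and members σ, σ′ of Γ that share a value c on Cⁱ and differ on Rⁱ. Let Y consist of the restriction of σ to Rⁱ. Then Z[c,Y] contains the points of Z extending σ, and Z[c,Yᶜ] contains those extending σ′. Neither is thin, which is a contradiction. ∴

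**Lemma 7:** If Σ has no solution, Ω is full, and every Wⁱ has at least two states, then there is a signal in Ω.

Proof. Fix a state a₀ of A. A task is a triple (r,s,j) with 1 ≤ r < s ≤ 5 and 1 ≤ j ≤ 4, so there are 40 tasks. Let k_m = (3ᵐ − 1)/2, so that k₀ = 0 and k_(m+1) = 3k_m + 1.

We perform the tasks in any order, shrinking five sets Z₁, …, Z₅ of points and a set J of indices. When m tasks remain, each Z_t will be (k_m, J)-rich, and J will have at least 3ᵐ members. Initially J = {1, …, N} and each Z_t is the set of points of Ω with A = a₀. The requirement holds because Ω is full.

Suppose m+1 tasks remain and the next is (r,s,j). Put k = k_m and choose i in J. Apply Lemma 6 to Z_r, obtaining C ⇒ R, c and Y. Add the index i, with this test, to τ_j.

Since C is contained in a key, the points of any Z_t extending c form a (3k, J∖{i})-rich set. For t other than r and s, replace Z_t by this set. By (∗), one of Z_s[c,Y] and Z_s[c,Yᶜ] is not (k, J∖{i})-thin. Exchanging Y and Yᶜ if necessary, suppose it is the second. Replace Z_r by Z_r[c,Y] and Z_s by Z_s[c,Yᶜ].

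Neither of these two sets is thin. So after removing from J the index i and at most 4k further indices, all five sets are (k,J)-rich. We have removed at most 4k + 1 = 2·3ᵐ − 1 indices, so at least 3ᵐ remain.

At the end the five sets are nonempty, and we choose z_t in Z_t. No index was used twice. The five points agree on A and on the left side of every test used. Task (r,s,j) ensures that z_r and z_s differ on R_j. ∴

**Lemma 8:** Let τ₁, …, τ₄ be compound tests on pairwise disjoint sets of indices. Let γ, α₁, …, α₄ be independent random variables with finite ranges, and let h map their joint values to points. Suppose that:

(a) the A coordinate of h does not depend on γ;

(b) if two arguments differ only in α_j, their images agree on C_j, and either agree on D_j or differ on R_j.

Then the distribution of h(γ, α₁, …, α₄) is an unselected distribution.

Proof. Let L_A be γ, let the latent variable of τ_j be α_j, and let the other latent variables be constant. The five blind sets in use are pairwise disjoint. By (a) and the first part of (b), for every observed variable other than D₁, …, D₄, its coordinate of h is a function of its latent parents. Let it take that value. By the second part of (b), the D_j coordinate of h is a function of the latent parents of D_j and the R_j coordinates of h. The members of R_j are parents of D_j, so D_j can take its coordinate too. ∴

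**Lemma 9:** If Ω is full and there is a signal in Ω, G_Σ represents P.

Proof. Let a₀ and c₁, …, c₄ be the common values of z₁, …, z₅ on A and on C₁, …, C₄. Divide Ω into three levels:

- Ω₀ consists of the points with A = a₀ and C_j = c_j for all j. It contains z₁, …, z₅.
- Ω₁ consists of the other points with C_j = c_j for at least three values of j.
- Ω₂ consists of the rest.

We will construct an unselected distribution Q with support Ω such that P/Q is constant on each level. This suffices. The level of a point is determined by A and C₁, …, C₄. By (ii), and because the four compound tests use different indices, these variables lie in a single selection set, so Lemma 2 applies.

*Anchors.* For x in Ω₂ and l in {1, …, 4}, choose a point x⁽ˡ⁾ of Ω that agrees with x on C_l and D_l, and has C_j = c_j for each j ≠ l. Such a point exists by fullness, since C₁, …, C₄ and D_l lie in a single selection set. Note that x⁽ˡ⁾ is not in Ω₂.

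For x in Ω₁, choose one index l(x) such that x has C_j = c_j for all j ≠ l(x). For l = l(x), put x⁽ˡ⁾ = x.

*The map h.* Let γ range over Ω₀. Let α_j range over a symbol 0, the points of Ω₂, and the points x of Ω₁ with l(x) ≠ j. Call α = (α₁, …, α₄) **special** in the following three cases, and define h there as shown.

1. If α = (0,0,0,0), then h(γ,α) = γ.
2. If all four entries equal a point x, then h(γ,α) = x. Here x is in Ω₂.
3. If exactly three entries equal a point x, and α_l is the other entry, then h(γ,α) = x⁽ˡ⁾. If x is in Ω₁, then necessarily l = l(x).

Call every other α **ordinary**. A **j-line** is the set of values of α obtained by fixing the three entries other than α_j. There are two kinds.

On a line of the first kind, the three fixed entries equal one point x. Every α on the line is special, and its image agrees with x on C_j and D_j.

Every other line is of the second kind, and contains at most one special α. Indeed, if the fixed entries are all 0, then only α_j = 0 is special. Otherwise a special α requires two of the three fixed entries to equal a point x, which determines x, and requires α_j = x. In both situations the image of the special α has C_j = c_j, since it is either γ or x⁽ˡ⁾ with l ≠ j.

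Now fix γ and an ordinary α. The four lines through α are of the second kind. The points z₁, …, z₅ have distinct values on R_j, so at most one of them agrees on R_j with the image of a special member of the j-line. The four lines thus exclude at most four of the five points. Let h(γ,α) be one that is not excluded.

We check the hypotheses of Lemma 8. In cases 2 and 3 the image does not depend on γ, and in all other cases it has A = a₀. This gives (a). Condition (b) holds on lines of the first kind, as noted. On a j-line of the second kind, every image has C_j = c_j. The images of two ordinary members are among the z_t, so they are equal or differ on R_j. The images of an ordinary member and a special member differ on R_j by construction. This gives (b).

*The probabilities.* Let α_j take each point x in its range with a probability p(x) that does not depend on j, and take 0 otherwise. Let Q be the distribution of h, and let ε > 0 be small.

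For x in Ω₂, put p(x) = εP(x)^(1/4). Such a point arises only in case 2, so

Q(x) = ε⁴P(x) for x in Ω₂.

A point x of Ω₁ arises only in case 3, so Q(x) = p(x)³ + r(x). Here r(x) is the sum of p(y)³(1 − p(y)) over the pairs (y,l) with y in Ω₂ and y⁽ˡ⁾ = x. This quantity is already fixed, and is O(ε³). For small ε we may therefore put p(x) = (ε²P(x) − r(x))^(1/3) > 0, which gives

Q(x) = ε²P(x) for x in Ω₁.

Every p(x) tends to 0 with ε, so these choices define distributions for the α_j when ε is small. Both displayed equations hold conditionally on each value of γ.

It remains to choose the distribution of γ. For y and x in Ω₀, let M(y,x) be the probability that h(y,α) = x. Every row of the matrix M has sum

ρ = 1 − ε²P(Ω₁) − ε⁴P(Ω₂).

As ε tends to 0, case 1 has probability tending to 1, so M tends to the identity matrix. Let π be the row vector P( · | Ω₀). For small ε the matrix M is invertible, and ν = ρπM⁻¹ is strictly positive because it tends to π. Summing the entries of νM = ρπ shows that the entries of ν sum to 1. Give γ the distribution ν. Then

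Q(x) = ρP(x)/P(Ω₀) for x in Ω₀.

Every value of h lies in Ω, and Q is an unselected distribution by Lemma 8. So Q has the required form. ∴

The last lemma is standard. The bound on latent state spaces in its proof is the argument of Rosset et al. (2018).

**Lemma 10:** Given two DAGs and finite state spaces for their common observed variables, it is decidable whether they represent the same distributions on those spaces. A DAG without selection variables represents a closed set of distributions on any finite state spaces.

Proof. For the moment, regard the selection variables as observed. The latent variables can effectively be replaced by latent variables without parents, leaving the set of distributions of **O** ∪ **S** unchanged (Evans 2016). Such a distribution is a mixture over the values of any one latent variable. By Carathéodory's theorem, each latent variable in turn can be restricted to as many states as there are assignments to **O** ∪ **S**.

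The set of distributions of **O** ∪ **S** is therefore the image of a product of simplices under an explicit polynomial map, and so is compact. Conditioning on selection is expressed by polynomial equations and one strict inequality. Equality of the two represented sets is thus a sentence of the first-order theory of the real numbers, which is decidable (Tarski 1951). ∴

**Theorem 2:** (a) G_Σ represents every strictly positive distribution on finite state spaces. (b) If Σ has no solution, G_Σ is saturated. (c) If Σ has a solution, there are finite state spaces and a nonempty set Ω of points such that G_Σ represents no distribution with support Ω.

Proof. Part (c) is Lemma 3. For the other parts, let P have support Ω. By Lemmas 4 and 5, we may suppose that Ω is full and that every Wⁱ has at least two states. By Lemma 9 it is enough to find a signal in Ω.

In (b), Lemma 7 provides one. In (a), Ω contains every point. Choose a key K not containing W, and let each τ_j apply K ⇒ V∖K at three indices of its own. Each R_j then has at least eight assignments, so the five points can be chosen directly. ∴

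**Theorem 1:** No algorithm decides whether a DAG G(**O**,**S**,**L**) is saturated, and hence none decides distributional equivalence. This remains true for DAGs in which latent variables have no parents, selection variables have only observed parents and no children, and every strictly positive distribution on finite state spaces is represented.

Proof. The graph G_Σ can be computed from Σ, and it has the stated form by construction and Theorem 2(a). By Theorem 2(b) and (c), it is saturated exactly when Σ has no solution. The result follows from Lemma 1. ∴

Proof of Corollary 1. A computable bound, together with Lemma 10, would decide equivalence. Lemma 10 also allows the inequivalent pairs to be enumerated, by trying all finite state spaces in turn. A sound and complete system of rules would enumerate the equivalent pairs, and the two enumerations together would decide equivalence. ∴

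Proof of Corollary 2. If Σ has no solution, G_Σ is saturated and has all four properties. Suppose Σ has a solution, and take Ω from Theorem 2(c). Then (d) fails. By Theorem 2(a) the represented set is dense, but it omits the uniform distribution on Ω. So (b) fails, and (a) fails by Lemma 10. Finally, consider the sample that lists each point of Ω once. Among all distributions, its likelihood is maximized only by the uniform distribution on Ω. The represented distributions approach this maximum without attaining it, so (c) fails. Each property therefore holds of G_Σ exactly when Σ has no solution. ∴

## Bibliography

Ali, R. A., Richardson, T., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. Annals of Statistics, 37, 2808–2837.

Ansanelli, M. M., Wolfe, E., and Spekkens, R. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

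Armen, A., and Evans, R. (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.

Barto, L., and Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

Carey, R., Ansanelli, M. M., Wolfe, E., and Evans, R. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

Evans, R. (2016). Graphs for margins of Bayesian networks. Scandinavian Journal of Statistics, 43, 625–648.

Evans, R. (2018). Margins of discrete Bayesian networks. Annals of Statistics, 46, 2623–2656.

Evans, R. (2023). Latent-free equivalent mDAGs. arXiv:2209.06534.

Evans, R., and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. UAI Workshop on Advances in Causal Inference.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. New Journal of Physics, 14, 103001.

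Frydenberg, M. (1990). The chain graph Markov property. Scandinavian Journal of Statistics, 17, 333–353.

Hu, Z., and Evans, R. (2020). Faster algorithms for Markov equivalence. arXiv:2007.02310.

Kühne, L., and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S., Dawid, A., Larsen, B., and Leimer, H. (1990). Independence properties of directed Markov fields. Networks, 20, 491–505.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Transactions on Information Theory, 69, 3493–3510.

Pearle, P. (1970). Hidden-variable example based upon data rejection. Physical Review D, 2, 1418–1425.

Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. Quantum Information and Computation, 18, 910–926.

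Slobodskoi, A. M. (1981). Unsolvability of the universal theory of finite groups. Algebra and Logic, 20, 139–156.

Spirtes, P., and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. Proceedings of the Sixth International Workshop on Artificial Intelligence and Statistics.

Steudel, B., and Ay, N. (2015). Information-theoretic inference of common ancestors. Entropy, 17, 2304–2327.

Tarski, A. (1951). A Decision Method for Elementary Algebra and Geometry. University of California Press.

Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence.
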